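# Weighted Neighborliness at Sublinear Sparsity and Sharp Constants for Gelfand Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projections are known to be optimal for sparse recovery up to constant factors. We prove that for two measures of quality they are asymptotically optimal among all $d\times n$ matrices, constant included.

The first measure is a weighted form of neighborliness. Pull at most $k$ pairs of vertices of the quotient polytope toward the origin, dividing them by factors $w_i$, and ask for the least $\sum w_i^2$ that makes $\ell^1$ recovery fail on that support. When $d/n\to\delta\in(0,1)$, $k\to\infty$ and $k=o(n)$, we find the best possible value in closed form. Random projections attain it.

The second measure is the Gelfand width of the $\ell^r$ ball in $\ell^2$. For $r=1$ the width is asymptotic to $\sqrt{2\log(n/d)/d}$, provided $n/d\to\infty$ and $n=d^{1+o(1)}$. For $1<r<2$ we obtain the sharp constant whenever $n^{2-2/r}\ll d\ll n$.

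The bounds for arbitrary matrices come from a deterministic walk in the null space. For $n$ polynomial in $d$, the walk finds a null vector witnessing the Garnaev–Gluskin lower bound, up to a constant, in polynomially many real operations.

**Key Words and Phrases:** Centrosymmetric Polytopes. Breakdown Point. Gelfand Widths. Null Space Property. Random Projections.

## 1 Introduction

Let $A$ be a $d\times n$ matrix with columns $a_j$, $d<n$, and let $y=Ax_0$ with $x_0$ sparse. One tries to recover $x_0$ by solving

$$(P_1)\qquad \min\|x\|_1\ \text{ subject to } y=Ax .$$

Donoho [3] showed that this succeeds for every $x_0$ with at most $k$ nonzeros exactly when the quotient polytope $P=\mathrm{conv}(\pm a_j)$ has $2n$ vertices and is *$k$-neighborly*. Here this means that any $k$ vertices without an antipodal pair span a face. He drew examples from random projections, and a limit valid for all matrices from McMullen and Shephard [15]. Examples and limits now agree in order of magnitude [13]. Can a designed matrix do better than a random one by a constant factor?

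We answer this for a weighted form of the problem. Given a support $I$ and weights $w_i>0$ for $i\in I$, consider

$$(P_{1,w})\qquad \min\ \sum_{i\in I}w_i|x_i|+\sum_{j\notin I}|x_j|\ \text{ subject to } y=Ax .$$

This is $(P_1)$ after the points $\pm a_i$, $i \in I$, have been moved to $\pm a_i/w_i$. Say that $(I,w)$ *breaks down* if some $x_0$ supported in $I$ is not the unique solution for $y=Ax_0$.

**Definition 1** *The* **weighted breakdown point** *of $A$ is*
$$W_k(A)=\inf\Big\{\sum_{i\in I}w_i^2:\ |I|\le k,\ (I,w)\text{ breaks down}\Big\}.$$

With unit weights the sum is $|I|$, so $W_k(A)>k$ implies that $P$ is $k$-neighborly.

Throughout, $Z$ is a standard normal variable with density $\varphi$. For $0<\delta<1$, define $\tau$ by $\mathrm{Prob}\{|Z|>\tau\}=\delta$, and put
$$\rho_W(\delta)=\frac{2\varphi(\tau)}{\tau\delta}-1 .$$

**Theorem 1** *Let $d/n\to\delta\in(0,1)$, $k\to\infty$ and $k=o(n)$.*

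- *Every sequence of $d\times n$ matrices satisfies $W_k(A)\le(\rho_W(\delta)+o(1))\,d$.*
- *If $A$ has independent standard normal entries, or is a uniform random orthoprojector, then $W_k(A)/d\to\rho_W(\delta)$ in probability.*

The hypothesis $k\to\infty$ cannot be dropped. Concatenate an identity matrix and a normalized Hadamard matrix. The columns are unit vectors with inner products at most $d^{-1/2}$ in absolute value, so $W_1\ge d$ by Lemma 2.1 below, whereas $\rho_W(1/2)\approx.885$. Theorem 1 says that every such advantage disappears as $k$ grows, however slowly.

### 1.1 Widths

For $1\le r<2$, the Gelfand width of the $\ell^r$ ball in $\ell^2$ is
$$\Gamma_r(n,d)=\inf_{A\in\mathbf R^{d\times n}}\ \max_{Ah=0,\ h\ne0}\ \frac{\|h\|_2}{\|h\|_r}.$$
By duality it equals the Kolmogorov width of the Euclidean ball in $\ell^{r'}$, where $1/r+1/r'=1$. Its order of magnitude was found by Kashin [11], Gluskin [9], and Garnaev and Gluskin [8]:
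$$\Gamma_1\asymp\min\Big(1,\sqrt{\frac{\log(en/d)}{d}}\Big),\qquad \Gamma_r\asymp_r\min\Big(1,\frac{n^{1/r'}}{\sqrt d}\Big)\quad(1<r<2).$$
The first estimate underlies the optimality theory of compressed sensing [4]. The method behind Theorem 1 identifies the constants.

**Theorem 2** *For each $\epsilon>0$ there are $c>0$ and $L_0\ge2$ with the following property. If $L_0\le n/d\le d^{\,c}$, a deterministic algorithm finds, for any $d\times n$ matrix, a null vector $h\neq0$ with*
$$\|h\|_2\ge(1-\epsilon)\sqrt{\frac{2\log(n/d)}{d}}\ \|h\|_1 .$$
*Moreover, if $n/d\to\infty$ and $n=d^{1+o(1)}$, then*
$$\Gamma_1(n,d)=(1+o(1))\sqrt{\frac{2\log(n/d)}{d}} .$$

The algorithm computes at most $\sqrt d$ weighted orthogonal projections. We count its cost in the real-number model, with arithmetic, comparisons, powers and logarithms at unit cost.

**Theorem 3** *Fix $1<r<2$. If $d=o(n)$ and $n^{2/r'}=o(d)$, then*
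$$\Gamma_r(n,d)=(1+o(1))\,\big(E|Z|^{r'}\big)^{1/r'}\,\frac{n^{1/r'}}{\sqrt d}.$$

In both theorems Gaussian matrices attain the asymptotic value. Theorem 2 has two direct consequences.

**Corollary 1.1** *Let $n/d\to\infty$ and $n=d^{1+o(1)}$. For any matrix $A$ and any decoder $\Delta$,*
$$\sup_{\|x\|_1\le1}\|\Delta(Ax)-x\|_2\ge(1-o(1))\sqrt{2\log(n/d)/d}.$$

**Corollary 1.2** *Fix $B>1$ and let $2d\le n\le d^B$. For any $d\times n$ matrix, polynomially many real operations suffice to find a null vector $h\ne0$ with $\|h\|_2\ge c_B\sqrt{\log(n/d)/d}\,\|h\|_1$, where $c_B>0$.*

### 1.2 Earlier Work

The known logarithmic lower bounds for widths and the matching limits on neighborliness rest on packing and volume comparisons [8, 13, 7]. These lose constant factors and do not supply an efficient way to find the offending vector. To my knowledge, the sharp bounds for arbitrary matrices given here are new, as is Corollary 1.2. Approximating the largest ratio $\|h\|_2/\|h\|_1$ in a given subspace is hard, unless NP has randomized quasipolynomial-time algorithms [1]. We only need to reach the level that every subspace is guaranteed to have.

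The bounds for Gaussian matrices are standard applications of Gordon's theorem [10], in the manner of [17, 2]. The constant 2 in Theorem 2 is familiar from the weak threshold of Donoho and Tanner [5].

The walk borrows several ideas. Lemma 3.1 is a weighted relative of the Welch bound [19]. Moving in a subspace under the control of exponential weights comes from discrepancy theory [14, 12]. Building a prescribed distribution from small increments comes from algorithms for random spin glasses [18, 16]. Timing each coordinate by its own quadratic variation follows Föllmer's pathwise calculus [6].

### 1.3 Contents

Section 2 collects two known tools. Section 3 constructs the walk and proves Theorem 1. Section 4 proves Theorem 3, and Section 5 proves Theorem 2 and its corollaries. Section 6 gives numerical values and an application to error correction, and states what remains open.

## 2 Preliminaries

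Write $h_I$ for the restriction of $h$ to $I$. The first tool is the usual null space criterion, with weights.

**Lemma 2.1** *We have*
$$W_k(A)=\inf\Big\{\frac{\|h_{I^c}\|_1^2}{\|h_I\|_2^2}:\ Ah=0,\ |I|\le k,\ h_I\ne0\Big\}.$$

**Proof.** The pair $(I,w)$ breaks down exactly when some null vector $h\ne0$ satisfies
$$\sum_{i\in I}w_i|h_i|\ge\|h_{I^c}\|_1. \tag{2.1}$$
Indeed, if no such vector exists, the triangle inequality shows that adding a nonzero null vector to $x_0$ strictly increases the objective. If one exists, then $x_0=h_I$ has the competitor $-h_{I^c}$.

By Cauchy–Schwarz, (2.1) forces $\sum w_i^2\ge\|h_{I^c}\|_1^2/\|h_I\|_2^2$. Conversely, given $h$ and $I$, shrink $I$ to the support of $h_I$. Then (2.1) holds with $w_i=b|h_i|$ for any $b>\|h_{I^c}\|_1/\|h_I\|_2^2$. □

The second tool is Gordon's escape theorem. Let $\xi$ be a standard normal vector in $\mathbf R^n$.

**Theorem 2.2** [10] *Let $d\to\infty$, and let $T\subset S^{n-1}$ be closed sets with $E\max_{h\in T}\langle\xi,h\rangle\le(1-c)\sqrt d$ for a fixed $c>0$. With probability tending to one, the null space of a $d\times n$ standard Gaussian matrix misses $T$.*

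We use soft thresholding, $\eta_a(z)=\mathrm{sign}(z)(|z|-a)_+$, applied coordinatewise. Since $\|\xi-\eta_a(\xi)\|_\infty\le a$,
$$\langle\xi,h\rangle\le a\|h\|_1+\|\eta_a(\xi)\|_2\|h\|_2. \tag{2.2}$$

## 3 A Walk in the Null Space

We build a null vector in at most $k$ steps. Each step creates one large coordinate, a *spike*, and makes compensating changes elsewhere. The aim is to keep the accumulated compensation as small as it would be for a Gaussian matrix.

### 3.1 Two Lemmas

The first lemma supplies a direction. The numbers $\sigma_j$ are the speeds at which we are willing to move the coordinates, and the $c_j$ are prices.

**Lemma 3.1 (Direction).** *Let $U\subset\mathbf R^J$ have codimension at most $D$, where $D\ge1$. Let $\sigma_j,c_j>0$, and suppose*
$$0<S\le\frac{(\sum_J\sigma_j)^2}{D}-\sum_J\sigma_j^2 . \tag{3.1}$$
*Then there are $i\in J$ and $g\in U$ with $g_i=1$ and*
$$\sum_{j\ne i}c_j(g_j/\sigma_j)^2\le\frac1S\sum_Jc_j .$$

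**Proof.** Put $b_j=c_j/\sigma_j^2$ and $a=\sum c_j/S$. Let $\Pi$ be the orthogonal projection onto $U$ for the inner product $\sum b_jx_jx_j'$. Its diagonal entries $\pi_i$ lie in $[0,1]$, and $\sum(1-\pi_i)\le D$.

If $\pi_i>0$, divide the $i$-th column of $\Pi$ by $\pi_i$. The result $g$ has $g_i=1$ and squared norm $b_i/\pi_i$. Hence $\sum_{j\ne i}b_jg_j^2=b_i(1-\pi_i)/\pi_i$.

Suppose this exceeds $a$ whenever $\pi_i>0$. Then $1-\pi_i>a/(a+b_i)$ for all $i$, and Cauchy–Schwarz gives
$$\Big(\sum\sigma_i\Big)^2\le\sum\frac a{a+b_i}\cdot\sum\sigma_i^2\Big(1+\frac{b_i}a\Big)<D\Big(\sum\sigma_i^2+S\Big).$$
This contradicts (3.1). □

The entries of $g$ may have very different sizes. Small increments can be treated by Taylor expansion, and very large ones are cheap in $\ell^r$ compared with their squares. The second lemma chooses a step length at which the intermediate ones hardly matter. For $1\le r<2$, put
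$$\omega(v)=\min(|v|^3,|v|^r).$$

**Lemma 3.2 (Step Length).** *Given finitely many real $u_j$ and $c_j\ge0$, a number $s_0>0$ and an integer $M\ge1$, there is $s\in\{s_0,2s_0,\dots,2^{M-1}s_0\}$ with*
$$\sum c_j\,\omega(su_j)\le\frac{C_r}M\,s^2\sum c_ju_j^2 ,$$
*where $C_r$ depends only on $r$.*

**Proof.** For $v\neq0$ we have $\omega(v)/v^2=\min(|v|,|v|^{r-2})$. Summed along a geometric progression of ratio 2, this is at most $C_r=2+(1-2^{r-2})^{-1}$. Now average $s^{-2}\sum c_j\omega(su_j)$ over the $M$ choices of $s$. □

**The basic step.** We maintain a null vector $h$, initially 0, and a set $I$, initially empty. We are given a set $J$ disjoint from $I$, and a subspace $U$ of null vectors supported in $J$.

Take $i$ and $g$ from Lemma 3.1. Take $s$ from Lemma 3.2, applied to $u_j=g_j/\sigma_j$ for $j\ne i$. Replace $h$ by $h\pm sg$, choosing the sign so that the new $|h_i|$ is at least $s$, and add $i$ to $I$.

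Write $v_j=\pm sg_j/\sigma_j$, so that $h_j$ changes by $\sigma_jv_j$. Then
$$\sum_{j\in J\setminus i}c_jv_j^2\le\frac{s^2}S\sum_Jc_j,\qquad \sum_{j\in J\setminus i}c_j\omega(v_j)\le\frac{C_r}{M}\frac{s^2}S\sum_Jc_j. \tag{3.2}$$
Coordinates in $I$ never change again, so
$$\|h_I\|_2^2\ge\sum_{\rm steps}s^2. \tag{3.3}$$

### 3.2 Imitating a Gaussian Matrix

**Proposition 3.3** *Let $1\le r<2$. Let $\eta$ be odd, nondecreasing and locally Lipschitz, with $\eta'$ bounded by a polynomial and $\mu=E\eta'(Z)>0$. Suppose that*
$$d/n\to\delta\in[0,1),\qquad k\to\infty,\qquad k=o(d),\qquad \delta\,E\eta'(Z)^2\le\mu^2 .$$
*Then, for every sequence of $d\times n$ matrices, there are null vectors $h$ and sets $I$ with $|I|\le k$ such that*
$$\|h_{I^c}\|_r^r\le\big(E|\eta(Z)|^r+o(1)\big)n,\qquad \|h_I\|_2^2\ge\big(\mu^2-\delta E\eta(Z)^2-o(1)\big)\frac{n^2}d .$$

**Proof.** *Auxiliary functions.* For $0\le\theta\le a<1$, define
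$$H(\theta,z)=E\,\eta(z+\sqrt{1-\theta}\,Z),\qquad \chi=\partial_zH>0,$$
$$G(\theta,z)=E\,|\eta(z+\sqrt{1-\theta}\,Z)|^r,\qquad Q_a(\theta,z)=E\,\chi(a,z+\sqrt{a-\theta}\,Z)^2 .$$
These functions are smooth. They and $z^2-\theta$ all solve $F_\theta+\frac12F_{zz}=0$. On a compact rectangle in its domain, each such $F$ therefore satisfies, for $|v|\le1$,
$$F(\theta+v^2,z+v)=F(\theta,z)+F_z(\theta,z)\,v+O(|v|^3). \tag{3.4}$$
Jensen's inequality gives $|H|^r\le G$ and $\chi^2\le Q_a$. Also $H(0,0)=0$ and $\chi(0,0)=\mu$.

Put $q(a)=Q_a(0,0)$ and $\kappa(a)=\mu^2-\delta q(a)$. The function $q$ is nondecreasing and at most $E\eta'(Z)^2$. By Itô's isometry, $\int_0^1q=E\eta(Z)^2$.

We have $\kappa>0$ on $[0,1)$. If $\eta'$ is almost everywhere constant, this follows from $\delta<1$. Otherwise it follows from the hypothesis and the strict Jensen inequality $q(a)<E\eta'(Z)^2$.

*Parameters.* Fix an integer $N\ge4$ and put $\epsilon=1/N$. Choose $R$ and $\lambda$ so large that
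$$\beta=2R^{-2}+2e^{-\lambda\epsilon},\qquad \alpha=\big(\beta E\eta'(Z)^2\big)^{1/2}$$
satisfy $2\mu\alpha<\epsilon\,\kappa(1-\epsilon)$. Put
$$s_0=\frac{\mu n}{\sqrt{dk}},\qquad M=\Big\lfloor\tfrac14\log_2k\Big\rfloor .$$
Below, $C$ may depend on $\eta,r,\delta,N,R,\lambda$. All $o(\cdot)$ terms are uniform over matrices and steps.

*The walk.* We keep a global time $t$. Each coordinate has its own clock $\theta_j$ and position $z_j$. All start at zero. A coordinate is *active* until it is retired, and $J$ is the set of active coordinates. An active coordinate has price
$$c_j=\exp(\lambda(\theta_j-t)).$$
A retired coordinate keeps its last values of $h_j,\theta_j,z_j,c_j$.

The walk is in *phase $l$* when $l\epsilon\le t<(l+1)\epsilon$. It stops once $t\ge(N-3)\epsilon$. The *test functions* of phase $l$ are
$$\chi,\qquad G,\qquad z^2-\theta,\qquad Q_{m\epsilon}\quad(l+3\le m\le N-1).$$
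There are at most $N$ of them, and each was a test function in every earlier phase.

In phase $l$, put $\sigma_j=\chi(\theta_j,z_j)$. Let $U$ consist of the null vectors $g$ supported in $J$ that satisfy
$$\sum_JF_z(\theta_j,z_j)\,g_j/\sigma_j=0\quad\text{for every test function }F. \tag{3.5}$$
Take the basic step with $D=d+N$ and
$$S=S_l=(1-\epsilon)\,\kappa((l+3)\epsilon)\,n^2/d .$$
Then update as follows.

1. Increase $t$ by $\Delta t=s^2/S_l$.
2. For $j\in J\setminus i$ with $|v_j|\le\sqrt\epsilon$, replace $(\theta_j,z_j)$ by $(\theta_j+v_j^2,z_j+v_j)$.
3. Retire $i$, and retire every $j$ with $|v_j|>\sqrt\epsilon$, or $\theta_j>t+\epsilon$, or $|z_j|>R$.

We must verify (3.1) at every step. We first analyze any initial run of steps at which it held, and then show that it holds at the next one.

*Size of the steps.* After a step begun in phase $l$, all states lie in $[0,(l+3)\epsilon]\times[-R-1,R+1]$. There (3.4) applies, and $\chi$ is bounded above and below by positive constants.

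Since $s^2\le s_0^2\sqrt k$, we have $\Delta t=O(k^{-1/2})$, and so $t\le1$ throughout. Thus $\sum s^2\le\mu^2n^2/d=ks_0^2$. It follows that there are at most $k$ steps, and
$$\sum s\le\mu n\sqrt{k/d}=o(n). \tag{3.6}$$

*Prices.* For $|v|\le\sqrt\epsilon$ we have $e^{\lambda v^2}\le1+\lambda v^2+C\omega(v)$. By (3.2), a step multiplies the total price of the coordinates that were active by at most
$$e^{-\lambda\Delta t}\,(1+\lambda\Delta t+C\Delta t/M)\le e^{C\Delta t/M}.$$
Hence $\sum_{j=1}^nc_j\le ne^{C/M}\le2n$ for large $n$. Every price is at least $e^{-\lambda}$, so (3.2) also gives
$$\Omega:=\sum_{\rm steps}\ \sum_{j\in J\setminus i}\omega(v_j)\le Cn/M=o(n). \tag{3.7}$$

*Test functions.* Sum (3.4) over the updated coordinates. By (3.5), their linear terms add up to the negative of those of the omitted coordinates. An omitted $j\ne i$ contributes at most $C|v_j|\le C'\omega(v_j)$, and $i$ contributes at most $Cs$. By (3.6) and (3.7), every current test function satisfies
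$$\sum_{j=1}^nF(\theta_j,z_j)=nF(0,0)+o(n). \tag{3.8}$$

*The next step is possible.* We count the retired coordinates.

- At most $k=o(n)$ are spikes.
- At most $C\Omega=o(n)$ received an increment with $|v_j|>\sqrt\epsilon$.
- At most $2ne^{-\lambda\epsilon}$ were retired for a fast clock, since each of these has price above $e^{\lambda\epsilon}$.
- At most $2n/R^2$ have $|z_j|>R$, since (3.8) for $z^2-\theta$ gives $\sum z_j^2\le2n$.

The total is at most $(\beta+o(1))n$.

Let $l$ be the current phase and $a=(l+3)\epsilon$. Applying (3.8) to $\chi$ and $Q_a$ gives
$$\sum_{j=1}^n\chi(\theta_j,z_j)=(\mu+o(1))n,\qquad \sum_{j=1}^n\chi(\theta_j,z_j)^2\le(q(a)+o(1))n .$$
By Cauchy–Schwarz, the retired coordinates contribute at most $(\alpha+o(1))n$ to the first sum. Since $\alpha<\mu$ and $D\sim d$,
$$\frac{(\sum_J\sigma_j)^2}D-\sum_J\sigma_j^2\ \ge\ \big(\kappa(a)-2\mu\alpha-o(1)\big)\frac{n^2}d .$$
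We have $2\mu\alpha<\epsilon\kappa(1-\epsilon)\le\epsilon\kappa(a)$. So the right side is at least $S_l$ for large $n$. This proves (3.1), and the walk runs to completion.

*The spikes.* The steps begun in any one phase advance $t$ by at least $\epsilon-o(1)$. By (3.3),
$$\|h_I\|_2^2\ge\Big((1-\epsilon)\,\epsilon\sum_{m=3}^{N-1}\kappa(m\epsilon)-o(1)\Big)\frac{n^2}d. \tag{3.9}$$

*The other coordinates.* For $j\notin I$, the entry $h_j$ is the sum of the increments $H_z(\theta_j,z_j)v_j$. By (3.4),
$$h_j=H(\theta_j,z_j)+e_j+f_j .$$
Here $e_j$ collects the Taylor errors. The term $f_j$ is the increment with $|v_j|>\sqrt\epsilon$, if there was one; there is at most one, because it causes retirement.

We have $|e_j|\le C\theta_j\le C$, together with $\sum|e_j|\le C\Omega$ and $\sum|f_j|^r\le C\Omega$. Thus $\|e+f\|_r^r=o(n)$. Also, by (3.8),
$$\sum_j|H(\theta_j,z_j)|^r\le\sum_jG(\theta_j,z_j)=\big(E|\eta(Z)|^r+o(1)\big)n .$$
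Minkowski's inequality gives the claimed bound on $h_{I^c}$.

Finally, as $N\to\infty$ the constant in (3.9) tends to $\int_0^1\kappa=\mu^2-\delta E\eta(Z)^2$. Letting $N$ grow slowly with $n$ completes the proof. □

### 3.3 Theorem 1 for Arbitrary Matrices

Take $r=1$ and $\eta=\eta_\tau$. Then $\eta'$ is the indicator of $|z|>\tau$, so $\mu=E\eta'(Z)^2=\delta$, and Proposition 3.3 applies. Put
$$m_1=E|\eta(Z)|=2\varphi(\tau)-\tau\delta,\qquad m_2=E\eta(Z)^2 .$$
Gaussian integration by parts gives
$$\delta=E\,Z\eta(Z)=m_2+\tau m_1. \tag{3.10}$$
The proposition supplies $h$ and $I$ with
$$\|h_{I^c}\|_1\le(m_1+o(1))n,\qquad \|h_I\|_2^2\ge(\tau m_1-o(1))n .$$
By Lemma 2.1, $W_k(A)\le(m_1/\tau+o(1))n=(\rho_W(\delta)+o(1))d$. □

### 3.4 Theorem 1 for Random Matrices

The two ensembles have the same null space distribution, so we may take $A$ Gaussian. Fix $0<\rho<\rho_W(\delta)$. Let $T$ be the set of unit vectors satisfying $\|h_{I^c}\|_1\le\sqrt{\rho d}\,\|h_I\|_2$ for some $|I|\le k$. For such a vector, (2.2) and Cauchy–Schwarz give
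$$\langle\xi,h\rangle\le\|\xi_I\|_2+\tau\sqrt{\rho d}\,\|h_I\|_2+\|\eta_\tau(\xi)\|_2\|h_{I^c}\|_2\le\|\xi_I\|_2+\big(\tau^2\rho d+\|\eta_\tau(\xi)\|_2^2\big)^{1/2}.$$
For every fixed $a$ we have $\|\xi_I\|_2\le a\sqrt k+\|\eta_a(\xi)\|_2$. Letting $a$ be large shows that $E\max_I\|\xi_I\|_2=o(\sqrt n)$. Therefore
$$E\max_T\langle\xi,h\rangle\le\big(\tau^2\rho\delta+m_2+o(1)\big)^{1/2}\sqrt n .$$
By (3.10), $\tau^2\rho_W\delta+m_2=\delta$. So Theorem 2.2 applies, and $W_k(A)\ge\rho d$ with probability tending to one. Section 3.3 gives the opposite bound. □

## 4 Widths of $\ell^r$ Balls

We prove Theorem 3. Put $m=E|Z|^{r'}$ and $\gamma=(mn)^{1/r'}/\sqrt d$. The hypotheses give $\gamma\to0$ and $d\to\infty$.

For the upper bound, fix $c\in(0,1)$. Let $T$ be the set of unit vectors with $\|h\|_r\le(1-c)/\gamma$. Hölder's inequality gives
$$E\max_T\langle\xi,h\rangle\le(1-c)\,E\|\xi\|_{r'}/\gamma\le(1-c)\sqrt d .$$
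Theorem 2.2 yields $\Gamma_r\le\gamma/(1-c)$ for large $n$.

For the lower bound, let $k\to\infty$ so slowly that $k=o(d)$ and $\gamma\sqrt k\to0$. Apply Proposition 3.3 with $\delta=0$ and $\eta(z)=|z|^{r'-2}z$. Here $\mu=EZ\eta(Z)=m$ and $E|\eta(Z)|^r=m$. We obtain a null vector with
$$\|h_{I^c}\|_r\le(1+o(1))(mn)^{1/r},\qquad \|h_I\|_2\ge(1-o(1))\,mn/\sqrt d .$$
Since $\|h_I\|_r\le\sqrt k\,\|h_I\|_2$,
$$\frac{\|h\|_r}{\|h\|_2}\le\frac{1+o(1)}\gamma+\sqrt k=\frac{1+o(1)}\gamma .\qquad\Box$$

## 5 The Width of the Cross-Polytope

For $r=1$ and $n/d\to\infty$, the function $\eta$ would have to vary with $n$. We use a multiplicative form of the walk, whose errors are easy to track. Write $L=n/d$.

### 5.1 Gaussian Matrices

Let $d\to\infty$ and $L\to\infty$, and put $a=\sqrt{2\log L}$. From $\mathrm{Prob}\{|Z|>x\}\le e^{-x^2/2}$ we get $E\eta_a(Z)^2\le2/(a^2L)$. Hence $E\|\eta_a(\xi)\|_2=o(\sqrt d)$.

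For fixed $c\in(0,1)$, apply (2.2) and Theorem 2.2 to the unit vectors with $\|h\|_1\le(1-c)\sqrt d/a$. Letting $c\to0$ gives
$$\Gamma_1(n,d)\le(1+o(1))\sqrt{2\log L/d}. \tag{5.1}$$

### 5.2 Arbitrary Matrices

*Parameters.* Fix $0<\epsilon\le1/100$, take $r=1$, and put
$$k=\lfloor\sqrt d\rfloor,\qquad M=\Big\lfloor\tfrac14\log_2k\Big\rfloor,\qquad X=\frac{2(1-26\epsilon)\log L}d,\qquad s_0=\sqrt{X/k}.$$
We take basic steps until $\sum s^2\ge X$. This requires at most $k$ steps, and each has $s^2\le X/\sqrt k$.

In this section $C$ denotes an absolute constant, and $C_1$ is a sufficiently large absolute constant. If $L_0\le L\le d^{\,c}$, with $L_0$ large and $c$ small in terms of $\epsilon$, then $d$ is large and
$$M\ge C_1\epsilon^{-2}\log L,\qquad \sum s^2\le(1+\epsilon)X,\qquad L^\epsilon\sum s\le L^\epsilon\sqrt{2kX}\le\epsilon/2. \tag{5.2}$$

*The state.* Each coordinate carries two positive masses $\nu_j^+$ and $\nu_j^-$, initially $1/(2n)$. Put
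$$\sigma_j=\nu_j^++\nu_j^-,\qquad \psi_j^\pm=(2n)^\epsilon(\nu_j^\pm)^{1+\epsilon},\qquad \psi_j=\psi_j^++\psi_j^-,\qquad \Psi=\sum_j\psi_j .$$
Initially $\Psi=1$, and at all times
$$(n\sigma_j)^\epsilon\sigma_j\le\psi_j\le(2n\sigma_j)^\epsilon\sigma_j. \tag{5.3}$$
We prove by induction that
$$\Big|\sum_j\sigma_j-1\Big|\le\epsilon,\qquad \sum_{j\notin I}\big|h_j-(\nu_j^+-\nu_j^-)\big|\le\epsilon,\qquad \Psi\le2L^{\epsilon-\epsilon^2/2}. \tag{5.4}$$

*A step.* Let $J=\{j\notin I:\sigma_j\le\epsilon/d\}$. By (5.3) and (5.4), the coordinates with $\sigma_j>\epsilon/d$ have total mass at most $\Psi(\epsilon L)^{-\epsilon}$. This is at most $\epsilon$ once $L_0$ is large. A spike has mass at most $\epsilon/d$ when chosen, and its mass will not be updated, so the spikes also have total mass at most $\epsilon$.

Thus $1-3\epsilon\le\sum_J\sigma_j\le1+\epsilon$ and $\sum_J\sigma_j^2\le\epsilon(1+\epsilon)/d$. It follows that (3.1) holds with
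$$D=d+2,\qquad S=(1-8\epsilon)/d .$$

Let $U$ consist of the null vectors supported in $J$ that satisfy
$$\sum_J(\nu_j^+-\nu_j^-)\frac{g_j}{\sigma_j}=0,\qquad \sum_J(\psi_j^+-\psi_j^-)\frac{g_j}{\sigma_j}=0. \tag{5.5}$$
Take the basic step with prices $c_j=\psi_j/\Psi+\epsilon\sigma_j$. These sum to at most $1+2\epsilon$, so (3.2) gives
$$\sum_{j\in J\setminus i}c_jv_j^2\le(1+20\epsilon)\,ds^2,\qquad \sum_{j\in J\setminus i}c_j\omega(v_j)\le\frac CM\,ds^2. \tag{5.6}$$

Call $j\in J\setminus i$ *small* if $|v_j|\le1/2$, and *large* otherwise. For small $j$, replace $\nu_j^\pm$ by $\nu_j^\pm(1\pm v_j)$. Leave all other masses unchanged.

*The first two invariants.* For small $j$, both $h_j$ and $\nu_j^+-\nu_j^-$ change by $\sigma_jv_j$. For large $j$ we have $|v_j|\le4\omega(v_j)$. So the second quantity in (5.4) increases by at most
$$\sum_{\rm large}\sigma_j|v_j|\le\frac{C}{\epsilon M}\,ds^2 .$$
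By the first constraint in (5.5), the total mass changes by at most this amount plus $s$. Summing over the steps so far and using (5.2) proves the first two bounds in (5.4).

*The third invariant.* For $|v|\le1/2$,
$$(1+v)^{1+\epsilon}\le1+(1+\epsilon)v+\tfrac12\epsilon(1+\epsilon)v^2+|v|^3 .$$
By the second constraint in (5.5), the linear terms contribute to $\Psi$ at most
$$2\sum_{\rm large}\psi_j|v_j|+2s\,\psi_i/\sigma_i .$$
By (5.3), $\psi_i/\sigma_i\le L^\epsilon$. Using (5.6) and (5.2), the new value of $\Psi$ is at most
$$\Psi\exp\big(\tfrac12\epsilon(1+24\epsilon)\,ds^2\big)+2L^\epsilon s .$$
Iterating, and using (5.2) again, we get
$$\Psi\le2\exp\big(\epsilon(1+24\epsilon)(1+\epsilon)(1-26\epsilon)\log L\big)\le2L^{\epsilon-\epsilon^2/2}.$$
This completes the induction.

*Conclusion.* At the end, $\|h_I\|_2^2\ge X$ by (3.3), and $\|h_{I^c}\|_1\le1+2\epsilon$ by (5.4). Hence
$$\frac{\|h\|_1}{\|h\|_2}\le\frac{1+2\epsilon}{\sqrt X}+\sqrt k\le\frac{1+3\epsilon}{\sqrt X}.$$
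After renaming $\epsilon$, this is the inequality in Theorem 2. Each step computes one projection matrix, as in Lemma 3.1, and tests its columns and $M$ step lengths.

If $L\to\infty$ and $n=d^{1+o(1)}$, the hypothesis $L_0\le L\le d^{\,c}$ eventually holds for every fixed $\epsilon$. Together with (5.1), this proves Theorem 2. □

### 5.3 Corollaries

For Corollary 1.1, scale the vector of Theorem 2 so that $\|h\|_1=1$. The signals $h$ and $-h$ give the same data. Any decoder therefore errs by at least $\|h\|_2$ on one of them.

For Corollary 1.2, take $c$ and $L_0$ from Theorem 2 with $\epsilon=1/2$, and let $n'=\min(n,\lfloor d^{1+c}\rfloor)$. If $n'/d\ge L_0$, apply the theorem to the first $n'$ columns. This suffices, because $\log(n'/d)\ge\min(1,c/(2B))\log(n/d)$. Otherwise $n/d$ is bounded in terms of $B$. Then any nonzero null vector supported on $d+1$ columns will do, since it has $\|h\|_2\ge\|h\|_1/\sqrt{d+1}$. □

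## 6 Discussion

Table 1 gives values of the optimal breakdown constant. They can exceed 1 because $W_k$ measures total squared weight, not a number of vertices. As $\delta\to0$, Mills' ratio gives $\rho_W(\delta)\sim1/(2\log(1/\delta))$.

*Table 1: The optimal weighted breakdown constant.*

| | $\delta=.1$ | $\delta=.25$ | $\delta=.5$ | $\delta=.75$ | $\delta=.9$ |
|---|---|---|---|---|---|
| $\rho_W$ | .254 | .432 | .885 | 2.17 | 6.00 |

Theorem 1 can be read in the error-correction setting of [3, Section 8]. The code is the null space of $A$, of rate $1-\delta$, and the receiver minimizes a weighted $\ell^1$ distance to the code. Suppose the receiver gives special weights $w_i$ to at most $k$ sites, where $k\to\infty$ and $k=o(n)$, and an opponent corrupts those sites arbitrarily.

With probability tending to one, a random code corrects all such attacks with $\sum w_i^2\le(\rho_W(\delta)-\epsilon)d$, for any fixed $\epsilon>0$. For large $n$, every code has a choice of sites and weights with $\sum w_i^2\le(\rho_W(\delta)+\epsilon)d$ at which some attack succeeds.

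Two questions remain open.

First, the theorems do not determine the best constant for unweighted neighborliness, and the algorithm does not find a missing face of $P$. Lemma 3.2 needs freedom to vary the size of the spikes, and the spikes carry only a small share of the $\ell^1$ norm.

Second, the sharp constant for $\Gamma_1$ is proved only when $n=d^{1+o(1)}$. The restriction enters in (5.2), where the number of available step lengths, of order $\log d$, must be large compared with $\log(n/d)$. I do not know whether the constant stays the same when $n$ is a larger power of $d$.
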